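# DECENTRALIZED PREFERENCE AGGREGATION UNDER BYZANTINE ATTACKS: THE EXACT ACCURACY OF ROBUST GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that learn private utilities from comparisons need a common objective before they can act as a team. Graph robustness lets them agree despite Byzantine neighbors, but it does not say how faithful the agreed reward is to honest preferences. We determine the best possible accuracy exactly. Consider $r$-robust graphs with $H$ Byzantine agents, $r\ge 2H+1$, and put $k=2\lfloor (r-1)/H\rfloor-2$. For protocols that use neither global identities nor the topology, the minimax distance from the agreed reward to a weighted average of honest utilities is $R/\sqrt k$, where $R$ is the radius of those utilities. This value is approached in every dimension with polynomial communication at any fixed tolerance, whereas coordinatewise trimming has unbounded error at every robustness level. Under locally bounded faults, even full knowledge of the network cannot beat $R/\sqrt{k+1}$. On networks with $n$ honest agents, Gaussian probes give error $O(R\,(H/r)\sqrt{\log n})$ from a weighted team that Byzantine messages cannot alter. Agreeing on one policy is easier than agreeing on a reward: the optimal Pareto gap is exactly $1/(k+1)$.

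## 1 INTRODUCTION

### 1.1 Motivation

Anonymous (2027) study cooperative reinforcement learning in which each agent fits a linear reward model to its own supervisor's comparisons. Their method, PARC, exchanges predictions at common probes and combines them with a coordinatewise rule, TPSC. They prove utility identification and critic consensus on $(2H+1)$-robust graphs. Accuracy depends on an aggregation bias, and their bound on that bias grows with the dimension and exponentially with the number of agents.

Some bias is unavoidable, because the uniform honest average cannot be recovered under attack (Hairi et al., 2024). One may still ask that the team follow *some* weighted average of honest utilities. This amounts to respecting unanimous honest preferences, as in Harsanyi (1955). Known rules secure it only when robustness grows linearly with the dimension, and reward models have far more parameters than agents have neighbors.

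We therefore ask how well an $r$-robust network can respect unanimous preferences when the dimension is unrestricted.

### 1.2 Related Work

Scalar resilient consensus keeps the outcome inside the honest range (Vaidya et al., 2012; LeBlanc et al., 2013). Su & Vaidya (2016) and Hairi et al. (2024) use weighted honest objectives as attainable targets. In dimension $d$, agreement inside the honest convex hull needs more than $(d+1)H$ agents (Mendes & Herlihy, 2013; Vaidya & Garg, 2013). Robustness $(d+1)H+1$ is sufficient (Yan et al., 2019).

The closest work is Abbas et al. (2020), who pose the trade-off between resilience and distance to the hull. They split the coordinates into blocks and obtain errors that grow with $d$. Relaxed validity on complete graphs is studied by Xiang & Vaidya (2016) and by Milentijević & Schmid (2026). The latter use a dimension-free Helly argument to stay inside an inflated enclosing ball. Dimension-free analyses of clipped gossip assume spectral conditions instead of robustness (He et al., 2022; Gaucher et al., 2025). We know of no earlier bound for all $r$-robust graphs that tends to zero with $H/r$ uniformly in $d$.

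Several of our tools are borrowed. Our sweeps are a real-valued form of certified propagation (Koo, 2004; Vaidya et al., 2012), combined with the amortized midpoint of Charron-Bost et al. (2016). The rate $k^{-1/2}$ and its extremal point set come from the no-dimension Helly theorem of Adiprasito et al. (2020). We derive the version we need by Maurey's sampling argument and reduce its cost by Johnson–Lindenstrauss sketching. Our regression decoder adapts the projection median, which Durocher et al. (2017) express as a weighted average. Our vote is the minimax rule (Kramer, 1977), analyzed by a chain argument in the spirit of Nakamura (1979). The lower bounds use the simulation method of Fischer et al. (1986) on a new family of graphs.

### 1.3 Our Contributions

**Algorithm.** Swept probe aggregation (SPA) uses only one-hop messages. It returns scores such that any $k$ of them are simultaneously supported by a single honest agent. Three decoders turn scores into a reward model or a policy.

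**Guarantees.** We establish:

1. the exact minimax accuracy $R/\sqrt k$ of a shared reward model (Theorem 1);
2. a near-optimal bound for networks of bounded size, with message-independent team weights (Theorem 2);
3. the exact minimax Pareto gap $1/(k+1)$ of a shared policy (Theorem 3).

Under PARC's condition $r=2H+1$, the two exact values are $R/\sqrt2$ and $1/3$. For large $r/H$ they behave as $R\sqrt{H/(2r)}$ and $H/(2r)$.

**Hard networks.** We construct undirected robust graphs that realize the extremal case of the no-dimension Helly theorem. On these graphs TPSC has unbounded error even with no attacker (Proposition 1).

## 2 PROBLEM FORMULATION

### 2.1 System Model and Private Preferences

The agents split into an honest set $\mathcal N^+$ of size $n\ge1$ and a Byzantine set $\mathcal N^-$. Honest agent $i$ assigns utility $\chi(Z)^\top\eta_i$ to a transition $Z$, with $\eta_i\in\mathbb R^d$. For two segments with feature difference $D$, its supervisor has Bradley–Terry log-odds $D^\top\eta_i$. With the Byzantine physical policy fixed, a joint policy $\pi$ has return $J_i(\pi)=\mu(\pi)^\top\eta_i$, where $\mu(\pi)$ is the discounted feature expectation. We first let agent $i$ know $\eta_i$. Corollary 1 covers learned utilities.

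Let $K=\operatorname{conv}\{\eta_i:i\in\mathcal N^+\}$, and let $R$ be the radius of the smallest Euclidean ball containing $K$. For a probability vector $w$ on $\mathcal N^+$, write $\eta_w=\sum_i w_i\eta_i$. The error of a shared model $y$ is

$$\operatorname{dist}(y,K)=\min_w\|y-\eta_w\|=\max_{\|D\|\le1}\Big(\min_{i\in\mathcal N^+}D^\top\eta_i-D^\top y\Big).\tag{1}$$

The last expression is the largest amount by which $y$ understates a preference held by every honest supervisor. The error of a shared policy in a class $\Pi$ is its Pareto gap,

$$\operatorname{gap}(\pi)=\max_{\pi'\in\Pi}\ \min_{i\in\mathcal N^+}\,[J_i(\pi')-J_i(\pi)].\tag{2}$$

### 2.2 Information Structure and Byzantine Agents

Agents exchange real-valued messages in synchronous rounds on a fixed digraph $\mathcal G$. A nonempty set of agents is **$a$-closed** if each member has at most $a$ in-neighbors outside the set. The graph is **$r$-robust** if it has no two disjoint $(r-1)$-closed sets.

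Faults are **$H$-total** if $|\mathcal N^-|\le H$. They are **$H$-local** if every honest agent has at most $H$ Byzantine in-neighbors, which includes the $H$-total case. Byzantine agents collude, know all inputs and past random draws, and may send different messages to different receivers.

A protocol is **topology-free** if all honest agents run one program that sees only:

- the parameters $r,H,d$ and a bound $N$ on the number of agents;
- its own input, its numbered ports and the messages received on them;
- private and shared random draws.

Memory, message length and computation are unrestricted. W-MSR and TPSC are topology-free when they use uniform weights and break ties by port order.

A protocol with outputs $y_{i,t}$ has **coefficient** $\epsilon$ on a class of instances if, on each instance and under each attack, $\|y_{i,t}-y_{j,t}\|\to0$ almost surely and

$$\mathbb E\limsup_{t\to\infty}\operatorname{dist}(y_{i,t},K)\le\epsilon R\qquad(i,j\in\mathcal N^+).$$

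Robustness alone cannot justify uniform weights. Adding agents that listen to $r$ existing agents and speak to nobody preserves $r$-robustness, and their utilities are never heard. A model within $\epsilon R$ of $K$ is nevertheless within $(2+\epsilon)R$ of the uniform average.

## 3 SPA: SWEPT PROBE AGGREGATION

### 3.1 Resilient Scores

A *question* assigns a private number $z_i$ to each agent. A probe $u\in\mathbb R^d$ defines the question $z_i=u^\top\eta_i$.

An **upward $q$-sweep** lasts $N$ rounds. In each round, an agent sends its register and replaces it by the larger of the register and the $q$-th largest received value. A missing or malformed message counts as the receiver's own value. A **downward $q$-sweep** is the mirror image.

**Algorithm 1** (the $q$-score of a question).

1. Starting from $z_i$, run an upward $q$-sweep.
2. Run a downward $(H+1)$-sweep.
3. Repeat $L$ times: run upward and downward $(H+1)$-sweeps on two copies of the register, then replace the register by their average.

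The final register is the score. Questions are processed in parallel in $(L+2)N$ rounds, with at most two numbers per question in each message. For an indefinitely running protocol, decode after every repetition of step 3.

### 3.2 Decoders

Fix $\delta,\beta\in(0,1/2]$. The letter $C$ denotes sufficiently large absolute constants.

**SPA-LP.** Let $\mathcal U$ be a common finite $\delta$-net of the unit sphere. Let $s(u)$ be the $(H+1)$-score of probe $u$. Output the least-norm minimizer of

$$f(y)=\max_{u\in\mathcal U}\{u^\top y-s(u)\}.\tag{3}$$

The *sketched* version avoids a net in dimension $d$. Put $M=d+\lceil\log(1/\beta)\rceil$ and $t=\lceil C\delta^{-2}\log(2N)\rceil$. Draw shared matrices $G_1,\dots,G_M\in\mathbb R^{t\times d}$ with independent Gaussian entries of mean zero and variance $1/t$. Apply SPA-LP in $\mathbb R^t$ to the inputs $G_l\eta_i$, obtaining $\hat y_l$. Output

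$$y=\Sigma^{-1}\frac1M\sum_lG_l^\top\hat y_l,\qquad \Sigma=\frac1M\sum_lG_l^\top G_l.\tag{4}$$

This uses $M(C/\delta)^t=M(2N)^{O(\delta^{-2}\log(1/\delta))}$ probes, $M$ convex programs and one linear solve.

**SPA-LS.** Draw $M=\lceil C(r/H)^2(d+\log(1/\beta))\rceil$ shared standard Gaussian probes $g_l\in\mathbb R^d$. Let $\bar s_l$ be the average of the $q$-scores of $g_l$ over $q=H+1,\dots,r$. Output the minimizer of $\sum_l(g_l^\top y-\bar s_l)^2$.

**SPA-Vote.** For finite $\Pi$, let $s(\pi,\pi')$ be the $(H+1)$-score of the question $J_i(\pi)-J_i(\pi')$. Put $\Lambda(\pi)=\max_{\pi'}[-s(\pi,\pi')]$. After the last round, draw shared independent $\xi_\pi$ uniform on $[0,\delta]$. Output a minimizer of $\Lambda(\pi)+\xi_\pi$.

SPA-LP and SPA-Vote do not need to know $r$. No decoder needs to know $R$.

## 4 RESILIENCE GUARANTEES

### 4.1 Assumptions

**Assumption 1 (Resilient communication).** The graph has between $2$ and $N$ agents and is $r$-robust, with $H\ge1$ and $r\ge2H+1$. Faults are $H$-local.

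All upper bounds use Assumption 1. Throughout, put

$$\rho=r-H,\qquad c=\Big\lfloor\frac{r-1}{H}\Big\rfloor-1\ge1,\qquad k=2c.$$

Thus $2r/(3H)\le k<2r/H$.

**Assumption 2 (Consistent private learning).** Each honest agent has estimates $\hat\eta_{i,e}$ that converge to $\eta_i$ almost surely as the epoch $e\to\infty$.

Only Corollary 1 uses Assumption 2. Anonymous (2027, Theorem 1) derive it for projected logistic updates under their stability, step-size and excitation conditions.

### 4.2 Main Results

**Theorem 1 (Exact accuracy of a shared reward).** *Under either fault model, the optimal coefficient of topology-free protocols on $r$-robust graphs has supremum over $d$ and $N$ equal to*

$$\frac1{\sqrt k}=\frac1{\sqrt{2\lfloor(r-1)/H\rfloor-2}}.$$

*More precisely:*

*(a) For every attack and every $L$, each honest SPA-LP output satisfies $\operatorname{dist}(y,K)\le(k^{-1/2}+6\delta)R$. If $d\le k$, the term $k^{-1/2}$ can be omitted. With probability at least $1-\beta$, simultaneously for all attacks and all $L$, the sketched version satisfies $\operatorname{dist}(y,K)\le(k^{-1/2}+26\delta)R$. In both versions, honest outputs converge to a common point as $L\to\infty$.*

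*(b) Let $d>k$ and let $N$ be large enough. Already on undirected $r$-robust graphs with $H$-total faults, every topology-free protocol has coefficient at least*

$$\sqrt{\frac{d-k}{k(d+1)}}.$$

*(c) Let $d>k+1$. There is one undirected $r$-robust graph on which, under $H$-local faults, every protocol has coefficient at least $\sqrt{(d-k-1)/((k+1)(d+1))}$. This includes protocols that know the graph and all identities.*

In particular, topology-free protocols can approach the hull arbitrarily closely on all $r$-robust graphs if and only if $r\ge(\lceil d/2\rceil+1)H+1$.

**Networks of bounded size.** The square-root rate requires very large networks. On smaller ones, averaging over thresholds gives a better rate and also fixes the team weights.

**Theorem 2 (Message-independent team weights).**

*(a) There is a probability vector $w$ on $\mathcal N^+$ with $\max_iw_i\le1/(r-H)$, determined by $r$, $H$, the honest subgraph and the honest utilities, with the following property. With probability at least $1-\beta$, simultaneously for all attacks and all $L$, every honest SPA-LS output satisfies*

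$$\|y-\eta_w\|\le C\,\frac Hr\sqrt{\log(2n)}\;R.\tag{5}$$

*Honest outputs converge to a common point as $L\to\infty$.*

*(b) Let $N\ge r^8$ and $d\ge2k$. Every topology-free protocol that reaches consensus almost surely on $r$-robust graphs with at most $N$ agents has, on some such instance with $R>0$, limiting error at least*

$$\frac RC\min\Bigg\{\sqrt{\frac Hr},\ \frac Hr\sqrt{\frac{\log N}{\log r}}\Bigg\}\tag{6}$$

*with probability at least $1/(2k+1)$.*

The better of the two reward decoders is therefore within a factor $O(\sqrt{\log r})$ of optimal at every size $N\ge r^8$.

**Policy selection.** A reward model must serve all comparisons at once. A vote serves one policy class, and its optimal rate is quadratically smaller.

**Theorem 3 (Exact Pareto gap).** *Let $\Pi$ be finite and $J_i:\Pi\to[0,1]$.*

*(a) Every honest SPA-Vote output has gap at most $1/(k+1)+\delta$. All honest outputs coincide with probability at least $1-|\Pi|^22^{2-L}/\delta$.*

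*(b) Let $|\Pi|=k+2$ and let $N$ be large enough. Suppose a topology-free protocol reaches agreement with positive probability on every undirected $r$-robust instance with $H$-total faults. Then on some such instance an honest output has gap at least $1/(k+1)$ with positive probability.*

**Learned utilities.** The reward guarantees persist when earlier messages influence the comparisons collected later.

**Corollary 1 (From preferences to critics and policies).** *Suppose Assumptions 1–2 hold. Draw the probes once. In epoch $e$, run SPA-LP or SPA-LS on $\hat\eta_{i,e}$ with $L=L_e\to\infty$. Let $\epsilon R$ be the corresponding bound in Theorem 1(a) or 2(a). With probability at least $1-\beta$, honest models reach consensus, and every limit point $y$ satisfies $\|y-\eta_w\|\le\epsilon R$ for some weights $w$. For SPA-LS these are the fixed weights of Theorem 2. Moreover:*

*(i) $\|Ay-\sum_iw_iA\eta_i\|\le\epsilon R\|A\|$ for every matrix $A$.*

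*(ii) Every policy that is $\zeta$-optimal for $y$ in a class $\Pi$ is $(\zeta+\epsilon R\operatorname{diam}\mu(\Pi))$-optimal for $\sum_iw_iJ_i$.*

Linear TD targets, reward-regression targets and policy gradients are all linear in the reward parameter. Part (i) covers them at every policy, with one set of weights.

## 5 HARD NETWORKS

Fix integers $m>p\ge3$. Call each $p$-subset $T\subset[m]$ a *type*, and write $T-j+b$ for $(T\setminus\{j\})\cup\{b\}$. The undirected graph $\Gamma_{m,p}$ has one clique $Q_T$ per type. The clique consists of:

- $r$ *$b$-gates* for each $b\notin T$;
- $rHp(m-p)$ *senders*;
- $H$ *spares*.

For every $j\in T$, each $b$-gate of $Q_T$ is joined to $H$ senders of $Q_{T-j+b}$. A given type arises as $T-j+b$ in $p(m-p)$ ways, so every sender can be used exactly once. There are no other edges between cliques.

Put $V_j=\bigcup_{T\ni j}Q_T$. In $V_j$, a gate has exactly $H$ outside neighbors, a sender has at most one, and a spare has none. Hence

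$$V_j\text{ is }H\text{-closed for every }j\in[m].\tag{7}$$

Members of $V_j$ must allow for the possibility that all their outside neighbors are Byzantine. Each agent lies in only $p$ of these $m$ sets. Yet Lemma 6 shows that $\Gamma_{m,k+2}$ is $r$-robust however large $m$ is.

This also exposes a limitation of coordinatewise aggregation. In each probe coordinate, TPSC and W-MSR exclude up to $H$ extreme values on each side of the receiver's own value, and output a point in the range of the rest.

**Proposition 1 (Coordinatewise aggregation has unbounded error).** *Let $d>k+2$ and let $F\in\mathbb R^{d\times d}$ be any invertible probe matrix. There are utilities with $R>0$ on an undirected $r$-robust graph with no Byzantine agent for which any consensus limit $y$ of iterated TPSC or W-MSR satisfies*

$$\operatorname{dist}(y,K)\ge\Big(\frac{\sqrt d}{k+2}-1\Big)R.$$

*This holds for every screen and every retention level.*

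## 6 CONCLUSION

On $r$-robust graphs, the single integer $k$ determines how well topology-free agents can respect honest preferences. The optimal error is $R/\sqrt k$ for a shared reward and $1/(k+1)$ for a shared policy.

The protocols need synchronous rounds and a bound on network size. The polynomial cost of sketched SPA-LP has an exponent that grows as $\delta\to0$, and SPA-Vote enumerates policy pairs. Our lower bounds do not cover $H$-total faults combined with global identities. The factor $\sqrt{\log r}$ in the size-dependent bounds remains open.

## REFERENCES

W. Abbas, M. Shabbir, J. Li, and X. Koutsoukos. Interplay between resilience and accuracy in resilient vector consensus in multi-agent networks. arXiv:2009.02417, 2020.

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.

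Anonymous. Decentralized preference-based reinforcement learning under Byzantine attacks: Stability analysis and resilient aggregation design. Submission to *ICLR*, 2027.

B. Charron-Bost, M. Függer, and T. Nowak. Fast, robust, quantizable approximate consensus. *ICALP*, 2016.

S. Durocher, A. Leblanc, and M. Skala. The projection median as a weighted average. *Journal of Computational Geometry*, 2017.

M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

R. Gaucher, A. Dieuleveut, and H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. *ICML*, 2025.

Hairi, M. Fang, Z. Zhang, A. Velasquez, and J. Liu. On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks. *WiOpt*, 2024.

J. C. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy*, 1955.

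L. He, S. P. Karimireddy, and M. Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. *PODC*, 2004.

G. H. Kramer. A dynamical model of political equilibrium. *Journal of Economic Theory*, 1977.

H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications*, 2013.

H. Mendes and M. Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. *STOC*, 2013.

T. Milentijević and S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

K. Nakamura. The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory*, 1979.

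L. Su and N. H. Vaidya. Fault-tolerant multi-agent optimization: Optimal iterative distributed algorithms. *PODC*, 2016.

N. H. Vaidya and V. K. Garg. Byzantine vector consensus in complete graphs. *PODC*, 2013.

N. H. Vaidya, L. Tseng, and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. *PODC*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Xiang and N. H. Vaidya. Relaxed Byzantine vector consensus. arXiv:1601.08067, 2016.

J. Yan, Y. Mo, X. Li, and C. Wen. A "safe kernel" approach for resilient multi-dimensional consensus. arXiv:1911.10836, 2019.

## GUIDE TO THE APPENDICES

| Result | Proof | Supporting estimates |
|---|---|---|
| Theorem 1(a) | B.1 | Lemmas 1–3 |
| Theorem 2(a) | B.2 | Lemmas 1 and 4 |
| Theorem 3(a), Corollary 1 | B.3 | Lemmas 1–2 |
| Lower bounds, Proposition 1 | C.2 | Lemmas 5–7 |

## A SCALAR COMMUNICATION

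In Appendices A and B, closed sets are taken in the subgraph induced by $\mathcal N^+$. A $(\rho-1)$-closed set of this subgraph is $(r-1)$-closed in $\mathcal G$. Therefore

$$\text{any two }(\rho-1)\text{-closed sets intersect.}\tag{8}$$

Note that $H\le cH\le\rho-1$. For a question $z$ and $q\ge1$, define

$$U_q(z)=\min_{S\ (q-1)\text{-closed}}\ \max_{i\in S}z_i,\qquad \operatorname{osc}(z)=\max_{\mathcal N^+}z-\min_{\mathcal N^+}z.$$

The set $\mathcal N^+$ is $0$-closed, so $U_q(z)$ is well defined. It lies in the honest range, is nonincreasing in $q$, and is $1$-Lipschitz in $z$ for the maximum norm. It does not depend on any message.

**Lemma 1 (Score sandwich).** *Let $H+1\le q\le r$. For every attack and every $L\ge0$, each honest $q$-score $s$ satisfies*

$$U_q(z)\le s\le U_{q-H}(z).\tag{9}$$

*Honest scores differ by at most $2^{-L}\operatorname{osc}(z)$ and converge to a common limit.*

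*Proof.* An upward $q$-sweep from $z$ to $z'$ has two properties.

(i) *Every honest $i$ has $z'_i\ge U_q(z)$.* Let $S$ be the set of honest agents whose current register is below $U_q(z)$. Registers never decrease, so $S$ can only shrink, and its members have $z_i<U_q(z)$. If $S$ is nonempty, it is therefore not $(q-1)$-closed. Some member has at least $q$ honest in-neighbors outside $S$ and leaves $S$ in the next round. Thus $S$ is empty after $N$ rounds.

(ii) *If $S$ is $(q-H-1)$-closed, then $\max_Sz'=\max_Sz$.* In each round, a member of $S$ receives at most $(q-H-1)+H=q-1$ values above the current maximum on $S$.

Downward sweeps have the mirror properties. Taking $S=\mathcal N^+$ in (ii) shows that no sweep leaves the current honest range. With (i), this gives the lower bound in (9).

For the upper bound, let $S$ attain $U_{q-H}(z)$, and let $z'$ be the result of step 1. By the mirror of (i), step 2 leaves every honest register at most

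$$\max_{T\ H\text{-closed}}\ \min_{i\in T}z'_i.$$

Since $q-H-1\le\rho-1$, every such $T$ meets $S$ by (8). The displayed value is thus at most $\max_Sz'$, which equals $U_{q-H}(z)$ by (ii).

Now consider one repetition of step 3 from registers $x$ with honest range $[a,b]$. Put $U=U_{H+1}(x)$. The upward copies end in $[U,b]$ by (i). Any two $H$-closed sets meet, so the downward copies end in $[a,U]$. Their averages lie in $[(a+U)/2,(b+U)/2]$. The honest ranges are therefore nested, and their length at least halves each time. □

**Lemma 2 (Common witness).** *Take at most $k$ questions $z^1,z^2,\dots$ and numbers $s^l\ge U_{H+1}(z^l)$. There is one honest agent $i$ with $z^l_i\le s^l$ for every $l$.*

*Proof.* Each set $\{i:z_i^l\le s^l\}$ contains an $H$-closed set. We show by induction on $a\le2c$ that any $a$ sets that are $H$-closed have a common member.

The case $a=1$ is immediate. For $a\ge2$, split the sets into two nonempty groups of size at most $c$. Each group has nonempty intersection by induction. Each intersection is $cH$-closed, hence $(\rho-1)$-closed. The two intersections meet by (8). □

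## B PROOFS OF THE UPPER BOUNDS

We use three standard facts (Vershynin, 2018, Sections 2.7, 2.8 and 4.2–4.4).

- The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.
- Bernstein's inequality: an average of $a$ independent centered variables with sub-exponential norms at most $b$ exceeds $\delta b$ in absolute value with probability at most $2e^{-\delta^2a/C}$, for $\delta\le1$.
- The sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. Testing on this net determines the norm of a vector or symmetric matrix within a factor two.

### B.1 Shared reward models

**Lemma 3 (Decoding).** *Let the honest inputs be $x_i\in\mathbb R^t$, with hull $K'$ contained in a ball of center $o$ and radius $R'$. Suppose the numbers $s(u)$ satisfy (9) with $q=H+1$. Then every minimizer $\hat y$ of (3) satisfies*

$$\operatorname{dist}(\hat y,K')\le(k^{-1/2}+6\delta)R'.$$

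*The term $k^{-1/2}$ can be omitted if $t\le k$. The least-norm minimizer is a continuous function of the score vector.*

*Proof.* Since $f(y)\ge(1-\delta)\|y\|-\max_us(u)$, the minimizers form a nonempty compact convex set. Optimality of $\hat y$ gives a probability distribution $\lambda$ on the probes attaining the maximum in (3), with $\mathbb E_\lambda u=0$. Hence $f(\hat y)=-\mathbb E_\lambda s(u)$.

Draw $u_1,\dots,u_k$ independently from $\lambda$, and let $\bar u$ be their mean. Lemma 2 gives an honest $i$, depending on the draw, with

$$-\frac1k\sum_ls(u_l)\le-\bar u^\top x_i\le R'\|\bar u\|-\bar u^\top o.$$

We have $\mathbb E\bar u=0$ and $\mathbb E\|\bar u\|^2=1/k$. Taking expectations yields $f(\hat y)\le R'/\sqrt k$.

Suppose $\Delta=\operatorname{dist}(\hat y,K')>0$. Let $v$ be the unit vector pointing to $\hat y$ from its projection on $K'$. Then $v^\top(\hat y-x_i)\ge\Delta$ and $\|\hat y-x_i\|\le\Delta+2R'$ for all $i$. Choose $u\in\mathcal U$ within $\delta$ of $v$. By (9), some honest $i$ has $s(u)\le u^\top x_i$, so

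$$f(\hat y)\ge u^\top(\hat y-x_i)\ge\Delta-\delta(\Delta+2R').\tag{10}$$

Rearranging, with $\delta\le1/2$, proves the bound.

Now let $t\le k$. If $f(\hat y)\le0$, then (10) gives $\Delta\le4\delta R'$. Suppose $f(\hat y)>0$, and choose $\lambda$ with affinely independent support. If this support had at most $k$ points, their common witness would give $f(\hat y)\le-\mathbb E_\lambda u^\top x_i=0$. So it has $t+1$ points, and their hull contains $0$ in its interior.

Every vector $-v$ is then a nonnegative combination of at most $t$ support points. Their witness satisfies $u^\top(x_i-\hat y)\le-f(\hat y)<0$ for each of them, so $v^\top(x_i-\hat y)\ge0$. No hyperplane strictly separates $\hat y$ from $K'$, and $\Delta=0$.

Finally, $\min f$ is $1$-Lipschitz in $s$, and the minimizer set is $\{y:u^\top y\le s(u)+\min f\text{ for all }u\}$. Nonempty polyhedra with a fixed constraint matrix are Lipschitz in their right-hand side for the Hausdorff distance (Hoffman, 1952). The unique least-norm point is therefore continuous in $s$. □

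*Proof of Theorem 1(a).* Lemmas 1 and 3 give the claims for SPA-LP, and consensus for both versions. It remains to bound the sketched error.

Let $o$ be the center of the smallest ball containing $K$, and put $a_i=\eta_i-o$. Consider the event that, for every sequence $(i_1,\dots,i_M)$ of honest agents,

$$\|\Sigma-I\|\le\delta,\qquad\Big\|\frac1M\sum_l(G_l^\top G_l-I)a_{i_l}\Big\|\le\delta R,\qquad\frac1M\sum_l\|G_la_{i_l}\|^2\le(1+\delta)R^2.\tag{11}$$

On a $1/4$-net, (11) reduces to at most $3\cdot9^dN^M\le3(9N)^M$ scalar inequalities. Each concerns an average of $Mt$ independent centered products of two Gaussian variables, and fails with probability at most $2e^{-\delta^2Mt/C}$. The choice of $t$ makes the total failure probability at most $e^{-M}\le\beta$. The event involves no messages.

Put $\epsilon'=k^{-1/2}+6\delta\le4$. By Lemma 3,

$$\hat y_l=G_l(o+b_l)+e_l,\qquad b_l\in\operatorname{conv}\{a_i\},\qquad\|e_l\|\le\epsilon'\max_i\|G_la_i\|.$$

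Let $\bar b$ be the mean of the $b_l$, so that $o+\bar b\in K$. Equation (4) gives

$$\Sigma(y-o-\bar b)=\frac1M\sum_l(G_l^\top G_l-I)b_l+(I-\Sigma)\bar b+\frac1M\sum_lG_l^\top e_l.$$

On (11), the first term has norm at most $\delta R$ by convexity. The second also has norm at most $\delta R$. By Cauchy–Schwarz, the third has norm at most

$$\|\Sigma\|^{1/2}\Big(\frac1M\sum_l\|e_l\|^2\Big)^{1/2}\le(1+\delta)\epsilon'R.$$

Hence $\operatorname{dist}(y,K)\le[2\delta+(1+\delta)\epsilon']R/(1-\delta)\le(\epsilon'+20\delta)R$. □

### B.2 Message-independent weights

Define $E(z)=\rho^{-1}\sum_{q=1}^{\rho}U_q(z)$.

**Lemma 4 (Threshold averaging).** *The average $\bar s$ of the $q$-scores over $q=H+1,\dots,r$ satisfies*

$$E(z)-\frac H\rho\operatorname{osc}(z)\le\bar s\le E(z).\tag{12}$$

*For each total order on $\mathcal N^+$, there are $\rho$ distinct agents such that $E(z)$ is the average of their values whenever $z$ is nondecreasing in that order.*

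*Proof.* Average (9) over its $\rho$ values of $q$. The upper bounds average to $E(z)$. The lower bounds average to

$$E(z)-\frac1\rho\sum_{q=1}^H\big[U_q(z)-U_{\rho+q}(z)\big].$$

This proves (12).

Fix an order. Let $i_q$ be the lowest agent that is the top element of some $(q-1)$-closed set. Then $U_q(z)=z_{i_q}$ for every $z$ nondecreasing in the order.

In $\mathcal G$, the complement of a single agent is $1$-closed. Robustness therefore forces every in-degree to be at least $r$, so each honest agent has at least $\rho$ honest in-neighbors. For $q\le\rho$, a $(q-1)$-closed set is thus not a singleton, and deleting its top element leaves a $q$-closed set. Hence $i_{q+1}$ is strictly below $i_q$. □

*Proof of Theorem 2(a).* Put $h(g)=E((g^\top\eta_i)_i)$. This function is Lipschitz. Order the agents by $g^\top\eta_i$, breaking ties in a fixed way. Outside finitely many hyperplanes the order is locally constant, and Lemma 4 gives

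$$\nabla h(g)=\frac1\rho\sum_{i\in S(g)}\eta_i,\qquad|S(g)|=\rho.$$

For standard Gaussian $g$, define $w_i=\Pr(i\in S(g))/\rho$. These weights sum to one and are at most $1/\rho$. Gaussian integration by parts gives

$$\mathbb E[g\,h(g)]=\mathbb E\nabla h(g)=\eta_w.$$

Let $\omega(g)=\operatorname{osc}((g^\top\eta_i)_i)$ and $\sigma=R\sqrt{\log(2n)}$. Since $\omega(g)\le2\max_i|g^\top(\eta_i-o)|$, its sub-Gaussian norm is at most $C\sigma$. Write

$$\bar s_l=g_l^\top\eta_w+\nu_l+e_l,\qquad\nu_l=h(g_l)-g_l^\top\eta_w.$$

Then $\mathbb E[\nu_lg_l]=0$ and $|\nu_l|\le\omega(g_l)$. Only $e_l$ depends on the attack, and (12) gives $|e_l|\le(H/\rho)\,\omega(g_l)$.

Put $\Sigma=M^{-1}\sum_lg_lg_l^\top$. Bernstein's inequality on a $1/4$-net shows that, with probability at least $1-\beta$,

$$\|\Sigma-I\|\le\frac12,\qquad\Big\|\frac1M\sum_l\nu_lg_l\Big\|\le\frac Hr\sigma,\qquad\frac1M\sum_l\omega(g_l)^2\le C\sigma^2.\tag{13}$$

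The normal equations and Cauchy–Schwarz now give

$$\|y-\eta_w\|=\Big\|\Sigma^{-1}\frac1M\sum_l(\nu_l+e_l)g_l\Big\|\le2\frac Hr\sigma+C\frac H\rho\sigma.$$

Since $\rho\ge r/2$, this is (5). The output is linear in the scores, so Lemma 1 gives consensus. □

### B.3 Policies and learned utilities

*Proof of Theorem 3(a).* Fix one honest agent's scores and its output $\pi_0$. Put $\gamma=\operatorname{gap}(\pi_0)$. Scores never exceed the honest maximum, so $\Lambda(\pi_0)\ge\gamma$. The selection rule then gives $\Lambda(\pi)\ge\gamma-\delta$ for every $\pi$.

Let $\pi_1$ attain the maximum in (2) at $\pi_0$. For $l=1,\dots,k$, let $\pi_{l+1}$ attain the maximum defining $\Lambda(\pi_l)$. Lemma 2 supplies one honest $i$ with

$$J_i(\pi_{l+1})-J_i(\pi_l)\ge-s(\pi_l,\pi_{l+1})\ge\gamma-\delta\qquad(l=1,\dots,k).$$

Every honest agent gains at least $\gamma$ from $\pi_0$ to $\pi_1$. Summing gives $1\ge\gamma+k(\gamma-\delta)$, which proves the gap bound.

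By Lemma 1, the functions $\Lambda$ of different honest agents differ by at most $2^{1-L}$. All agents choose the same policy if one agent's perturbed values are pairwise more than $2^{2-L}$ apart. The perturbations are independent of the scores, so a given pair fails this test with probability at most $2^{3-L}/\delta$. A union bound over pairs finishes the proof. □

*Proof of Corollary 1.* For the randomized decoders, work on the event (11) or (13) for the true utilities. The estimates converge, so the scores are bounded. Their spread across honest agents tends to zero by Lemma 1. The decoders are uniformly continuous on bounded sets, which gives consensus.

Each $U_q$ is continuous, so every limit point of an agent's score vector satisfies (9) for the true utilities. The error bounds in B.1 and B.2 use no other property of the scores. They therefore hold for every limit point $y$.

Part (i) follows directly. For (ii), if $\hat\pi$ is $\zeta$-optimal for $y$, then for every $\pi\in\Pi$,

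$$(\mu(\pi)-\mu(\hat\pi))^\top\eta_w\le\zeta+\|\mu(\pi)-\mu(\hat\pi)\|\,\|\eta_w-y\|.\qquad\square$$

## C PROOFS OF THE LOWER BOUNDS

### C.1 Robustness and indistinguishability

**Lemma 5 (Exchange).** *Let $\mathcal A,\mathcal B$ be nonempty families of $p$-subsets of a finite set. Suppose that, for each member $T$ of either family and each $b\notin T$, at most $a$ of the sets $T-j+b$, $j\in T$, lie outside that family. If $p\ge2a$, the families share a member.*

*Proof.* Choose $T\in\mathcal A$ and $T'\in\mathcal B$ with largest intersection. Suppose $\ell=|T\setminus T'|\ge1$. Pick $b\in T'\setminus T$ and $b'\in T\setminus T'$.

For each of the $\ell$ elements $j\in T\setminus T'$, maximality forces $T-j+b\notin\mathcal A$. Hence at most $a-\ell$ elements $j\in T\cap T'$ have $T-j+b\notin\mathcal A$. Likewise, at most $a-\ell$ of them have $T'-j+b'\notin\mathcal B$.

Since $|T\cap T'|=p-\ell>2(a-\ell)$, some $j\in T\cap T'$ has both $T-j+b\in\mathcal A$ and $T'-j+b'\in\mathcal B$. The intersection of these two sets loses $j$ and gains $b$ and $b'$. This contradicts maximality. □

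From $\Gamma=\Gamma_{m,k+1}$ we build $m+1$ *worlds*. Each has exactly $H$ Byzantine agents and no more agents than $\Gamma$.

- **World $0$.** Delete all spares. Add $H$ Byzantine agents, each adjacent to every remaining agent of $\Gamma$. The $H$ ports that led to an agent's spares now lead to the Byzantine agents.
- **World $j\in[m]$.** Keep only $V_j$, including its spares, and add $H$ Byzantine agents. At each agent, redirect the ports that left $V_j$ to distinct Byzantine agents. This is possible by (7).

Honest agents keep their port numbering. In every world, each Byzantine agent is adjacent to all remaining gates.

**Lemma 6 (Robustness).** *Every world is $r$-robust. So is $\Gamma_{m,k+2}$ for $m>k+2$.*

*Proof.* Suppose $A,B$ are disjoint $(r-1)$-closed sets in one of these graphs. Every clique present has more than $2r$ members. If $A$ meets a clique, it misses at most $r-1$ members of that clique. It then contains a $b$-gate of the clique for every admissible $b$, and $B$ cannot meet the clique. The same holds with $A$ and $B$ exchanged.

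In a world, suppose $A$ contains a Byzantine agent. Then $A$ misses at most $r-1$ gates, so it meets every clique. Hence $B$ contains only Byzantine agents, each with at least $r$ gate neighbors outside $B$. This is impossible, so neither set contains a Byzantine agent.

In all cases, the families $\mathcal A,\mathcal B$ of types whose cliques meet $A,B$ are nonempty and disjoint. Take $T\in\mathcal A$, $b\notin T$, and a $b$-gate in $A\cap Q_T$. This gate has $H$ neighbors outside $A$ for each clique $Q_{T-j'+b}$ that is present and has type outside $\mathcal A$. In a world it also has $H$ Byzantine neighbors. The number of such cliques is thus at most $c+1$ in $\Gamma_{m,k+2}$, and at most $c$ in a world. The same holds for $\mathcal B$.

Lemma 5 now gives a contradiction in each case:

- In $\Gamma_{m,k+2}$, use $p=2c+2$ and $a=c+1$.
- In world $0$, use $p=2c+1$ and $a=c$.
- In world $j$, use the $2c$-subsets $T\setminus\{j\}$ of $[m]\setminus\{j\}$ and $a=c$. □

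Fix a topology-free protocol, a size bound $N\ge|\Gamma|$, and an input for each type. In the *reference run*, every agent of $\Gamma$ follows the protocol with the input of its type.

**Lemma 7 (Simulation).** *Each world has an attack under which its honest agents behave exactly as in the reference run.*

*Proof.* The adversary simulates the deleted agents with their inputs and random draws. On each redirected port, it sends the message of the agent formerly attached there. It passes messages received on that port to the simulation. By induction on rounds, all views agree with the reference run. □

World $0$ thus forces all non-spare agents to agree in the reference run. World $j$ forces those in $V_j$ to respect the inputs of types containing $j$.

### C.2 Completing the lower bounds

*Proof of Theorem 1(b) and (c).* Put $m=d+1$, and identify $\mathbb R^d$ with the subspace of $\mathbb R^m$ orthogonal to $\mathbf 1$. Define

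$$\eta_T=\mathbf 1_T-\frac pm\mathbf 1,\qquad u_j=\frac{e_j-\mathbf 1/m}{\sqrt{1-1/m}},\qquad K_j=\operatorname{conv}\{\eta_T:T\ni j\}.$$

The $u_j$ are unit vectors with sum zero. On $K_j$, the functional $u_j^\top$ has the constant value

$$\Delta=\frac{m-p}{\sqrt{m(m-1)}}.$$

For every $y$, it follows that

$$\frac1m\sum_j\operatorname{dist}(y,K_j)\ge\frac1m\sum_j(\Delta-u_j^\top y)=\Delta.\tag{14}$$

Each vertex of $K_j$ has squared distance $(p-1)(m-p)/(m-1)$ from the vertex centroid. The radius $R$ of $K_j$, which is the same for all $j$, therefore satisfies

$$\frac\Delta R\ge\sqrt{\frac{m-p}{m(p-1)}}.\tag{15}$$

For (b), take $p=k+1$. Choose a non-spare agent $v_j\in V_j$ for each $j$. In the reference run, put $X_j=\limsup_t\operatorname{dist}(y_{v_j,t},K_j)$. By Lemmas 6 and 7 for world $0$, these agents reach consensus almost surely. Then (14) gives

$$\frac1m\sum_jX_j\ge\Delta\quad\text{almost surely.}\tag{16}$$

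Some $j$ has $\mathbb EX_j\ge\Delta$. In world $j$, agent $v_j$ is honest, the honest hull is $K_j$, and its limiting error is $X_j$. Equation (15) proves (b).

For (c), take $p=k+2$ and run the protocol on $\Gamma_{m,k+2}$ without faults. This graph is $r$-robust, so all agents reach consensus and (16) holds. By (7), the same run is a legal $H$-local execution with honest set $V_j$, in which the other agents happen to follow the protocol. Equation (15) proves (c).

Letting $\delta\to0$ in (a) and $d\to\infty$ in (b) gives the exact value $1/\sqrt k$. □

*Proof of Theorem 2(b).* Put

$$\ell=\min\Big\{k,\Big\lfloor\frac{\log N}{8\log r}\Big\rfloor\Big\}\ge1,\qquad p=k+1,\qquad m=p+\ell\le2k+1.$$

The preceding construction embeds in $\mathbb R^d$. We have $Hp\le2r$, $\ell\le2r$ and $r\ge3$. There are at most $m^\ell\le r^{3\ell}$ cliques, each of size $r\ell(1+Hp)+H\le r^5$. Thus $|\Gamma|\le r^{8\ell}\le N$.

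By (16), some $j$ has $\Pr(X_j\ge\Delta)\ge1/m$. By (15),

$$\frac\Delta R\ge\sqrt{\frac{\ell}{mk}}\ge\frac{\sqrt\ell}{2k}.$$

Since $k<2r/H$, this gives (6). □

*Proof of Theorem 3(b).* Take $p=k+1$ and $m=p+1$. Index the policies cyclically as $\pi_1,\dots,\pi_m$. Give type $T=[m]\setminus\{b\}$ the returns

$$J_T(\pi_l)=\frac{(l-b-1)\bmod m}{p}\in[0,1].$$

These are linear returns in a one-step problem with one-hot action features. For every $j\in T$, we have $J_T(\pi_{j+1})-J_T(\pi_j)=1/p$.

World $0$ shows that, with positive probability, all non-spare agents in the reference run choose the same policy. So for some $j$ they all choose $\pi_j$ with positive probability. In world $j$, every honest agent gains $1/p$ by moving to $\pi_{j+1}$. Hence $\operatorname{gap}(\pi_j)\ge1/(k+1)$. □

*Proof of Proposition 1.* Use $\Gamma_{d,p}$ with $p=k+2$. Let $f_j=\pm F^{-1}e_j/\|F^{-1}e_j\|$. Independent random signs give $\mathbb E\|\sum_jf_j\|^2=d$, so we can fix signs with $\|\sum_jf_j\|\ge\sqrt d$. Give type $T$ the input $\eta_T=\sum_{j\in T}f_j$. The hull lies in the ball of radius $p$ about the origin, and $0<R\le p$.

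All agents in $V_j$ start with the same $j$-th probe value $(Ff_j)_j$. By (7), each receives at most $H$ differing values, and trimming excludes all of them. Its permitted interval is a single point, whatever the screen or retention level. By induction, this probe value never changes on $V_j$.

A consensus limit must therefore satisfy $(Fy)_j=(Ff_j)_j$ for every $j$. Hence $y=\sum_jf_j$ and $\operatorname{dist}(y,K)\ge\sqrt d-p$. Together with $R\le p$, this proves the claim. □
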